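# Augmented Lagrangian Decomposition Approximately Solves Smooth Chance-Constrained Problems Without Converging

Claude

*Autonomous unpublished manuscript*

**Abstract:** The augmented Lagrangian decomposition method of Bai, Sun and Zheng works on the exact scenario formulation of a linear joint chance constraint. Their convergence theorem assumes square-summable multiplier increments and concludes stationarity for the scenario problem. We analyze the method with $N$ independent scenarios and inactive big-M bounds, making no hypothesis on the iterates. We assume a smooth probability function, moment conditions on the technology matrix, a constraint qualification, and either a feasible start or the existence of an almost surely safe decision. Take a small dual step, a suitable proximal term, and a penalty between $1/N$ and $N$, up to logarithms. Then, with high probability, the multipliers form a kernel estimate of the gradient of the true probability function, and the iterates are on average approximate KKT points of the true problem. If that problem is convex with quadratic growth, tuned parameters and a slightly tightened risk level give a feasible point within $O(N^{-1/2}\log^4N)$ of the global optimum of both the true and the scenario problem. The constants depend on the problem. In the same regime the multipliers do not converge, provided the chance constraint excludes the stationary points of the objective, so the earlier hypothesis fails. For penalties much larger than $N$, an example shows that the hypothesis can hold while the method stays near a suboptimal point.

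**Key words:** joint chance constraint; alternating direction method of multipliers; sample average approximation; implicit smoothing; global optimality

## 1. Introduction

This paper concerns the problem

$$\min\ f(x)\quad\text{s.t.}\quad \Phi(x):=\mathbb P\{g(x,\xi)\ge0\}\ge1-\alpha,\quad x\in X. \tag{P}$$

Here $g(x,\xi)=Tx-\eta$, and $\xi=(T,\eta)$ consists of a random $m\times n$ matrix and a random vector. The set $X$ is compact and convex, $\nabla f$ is Lipschitz on $X$, and $\alpha\in(0,1/2)$. The feasible set $\mathcal F$ is assumed nonempty, and $f^*$ and $X^*$ denote the optimal value and the solution set. Given independent copies $\xi^i=(T_i,\eta_i)$, $i=1,\dots,N$, let $\Phi_N(x)$ be the fraction of scenarios with $g(x,\xi^i)\ge0$. Replacing $\Phi$ by $\Phi_N$ gives the scenario problem $(\mathrm P_N)$, with optimal value $f_N^*$.

Global solutions of $(\mathrm P_N)$ approximate those of (P) (Luedtke and Ahmed 2008), but computing them is NP-hard (Luedtke et al. 2010). Local methods for $(\mathrm P_N)$ are developed by Curtis et al. (2018), Zhou et al. (2022), Wang et al. (2023) and Li et al. (2026). Their guarantees concern stationarity or local optimality for $(\mathrm P_N)$. Such guarantees do not bound the objective value, because sampling creates artificial local minima even when (P) is convex (Peña-Ordieres et al. 2020).

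A second line of work replaces the indicator function by a continuous approximation of prescribed width (Hong et al. 2011, Peña-Ordieres et al. 2020, Kannan and Luedtke 2021). Sun et al. (2014) and Cui et al. (2022) study the consistency of stationary points of such approximations.

Bai et al. (2021) apply a proximal alternating direction method of multipliers (ADMM) to $(\mathrm P_N)$ itself. An iteration consists of one sort and one convex problem over $X$. Their aim is to find feasible solutions of high quality, and their experiments show that the method does so. Their theorem gives stationarity for $(\mathrm P_N)$ if the multipliers $\lambda^k$ are bounded and

$$\sum_k\|\lambda^{k+1}-\lambda^k\|^2<\infty. \tag{1}$$

The standard theory of nonconvex ADMM (Li and Pong 2015, Wang et al. 2019) does not yield (1), since its smoothness and rank conditions fail here. This leaves two questions: does (1) hold, and why are the computed solutions good?

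Let $R(x,\xi)=\max_j\{-g_j(x,\xi)\}$ be the largest violation. We answer both questions for large $N$ under the following assumptions.

**(A1)** The function $\tilde\Phi(x,w)=\mathbb P\{g(x,\xi)+w\ge0\}$ is twice continuously differentiable near $X\times\{0\}\subset\Re^n\times\Re^m$.

**(A2)** For some $c,C>0$, $\mathbb E\exp(c\|T\|)<\infty$ and $\mathbb E[\|T\|\,1\{|R(x,\xi)|\le t\}]\le Ct$ for all $x\in X$ and $t>0$.

**(A3)** If $x\in X$ and $\Phi(x)=1-\alpha$, then $\nabla\Phi(x)^T(x'-x)>0$ for some $x'\in X$.

Assumptions (A1) and (A2) hold, for example, if $\xi$ is Gaussian and $g(x,\xi)$ has a nonsingular covariance matrix for every $x\in X$. For bounded $T$, (A2) follows from (A1). Assumption (A3) is the usual constraint qualification. We also need a feasible starting point or the existence of an almost surely safe decision; see (A4) below.

Under these assumptions, we obtain the following results.

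- For a small dual step, a moderate penalty and a suitable proximal term, the iterates become nearly feasible for (P) and have a small mean square KKT residual **for (P)**. No convexity is needed (Theorem 1(a),(b)).
- If (P) is convex, the method approximates the global optimum of (P) and of the nonconvex problem $(\mathrm P_N)$. With quadratic growth and tuned parameters, the error is $O(N^{-1/2}\log^4N)$ after $O(N^{5/4}\log N)$ iterations (Theorem 1(c),(d) and Corollary 1).
- In the same regime, (1) is false whenever the chance constraint excludes all stationary points of $f$ over $X$ (Theorem 2).
- The upper limit on the penalty is sharp up to logarithms. Beyond it, (1) can hold while the method remains suboptimal (Theorem 3).

Unlike the smoothing approaches, the method contains no kernel. A violated scenario gains multiplier mass while it is retained and loses mass while it is discarded. Scenarios near the boundary keep switching between these two states. We show that the switching makes their multipliers nearly a common function of the violation, which then acts as a kernel (Lemma 8). To our knowledge this mechanism has not been identified before.

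Section 2 describes the method and its multiplier dynamics. Section 3 states and proves the main theorem. Section 4 treats nonconvergence and large penalties, and Section 5 concludes.

## 2. The Decomposition Method and Its Subproblems

Let $G(x)\in\Re^{mN}$ stack the vectors $g(x,\xi^i)$, and let $A$ stack the matrices $T_i$. For an integer $1\le K<N$, let $\Omega$ be the set of $y=(y_1,\dots,y_N)$ with $y_i\ge0$ for all but at most $K$ indices. Problem $(\mathrm P_N)$ corresponds to $K=\lfloor N\alpha\rfloor$. Define

$$\mathcal L(x,y,\lambda)=f(x)+\lambda^T(y-G(x))+\tfrac\rho2\|y-G(x)\|^2 .$$

**Algorithm 1** (Bai et al. 2021).

*Step 0.* Choose $\rho>0$, $\kappa\in(0,1)$, $H\succ0$ and $x^0\in X$. Set $\lambda^0=0$ and $k=0$.

*Step 1.* Let $y^{k+1}$ be any minimizer of $\mathcal L(x^k,\cdot,\lambda^k)$ over $\Omega$.

*Step 2.* Let $x^{k+1}$ minimize $\mathcal L(x,y^{k+1},\lambda^k)+\frac12\|x-x^k\|_H^2$ over $X$, with $f$ linearized at $x^k$. For convex $f$ the linearization is optional.

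*Step 3.* Set $\lambda^{k+1}=\lambda^k+\kappa\rho(y^{k+1}-G(x^{k+1}))$, increase $k$, and return to Step 1.

The two versions of Step 2 are the two Bregman terms proposed by Bai et al. We omit their stopping test. They also impose big-M bounds $y_i\ge d_i$. The proof of Lemma 1 bounds the iterates uniformly, so these bounds have no effect once the $d_i$ are sufficiently negative. This is the case we study.

Write

$$M=H+\rho A^TA,\quad \sigma=1/\lambda_{\min}(M),\quad u^k=\lambda^k/\rho,\quad \Delta^k=x^{k+1}-x^k,\quad r^k=y^{k+1}-G(x^{k+1}).$$

Step 1 selects $K$ *discarded* scenarios, on which $y_i$ is free. Put $z_i^k=1$ for these and $z_i^k=0$ for the *retained* ones. Starting from $a^0=0$ and $e^0=0$, define

$$\hat x^k=x^k+e^k,\quad v^k=-G(\hat x^k),\quad s^k=(a^k+v^k)^+,\quad p_i^k=(1-z_i^k)s_i^k,$$

$$a^{k+1}=(1-\kappa)a^k+\kappa p^k,\qquad e^{k+1}=(1-\kappa)e^k+\kappa\Delta^k. \tag{2}$$

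**Lemma 1.** *The discarded scenarios have the $K$ largest values of $\|s_i^k\|$. The sequence $\{\lambda^k\}$ is bounded, and*

$$u^k=a^k-Ae^k,\qquad r^k=p^k-u^k-A\Delta^k,\qquad \langle p^k,y^{k+1}\rangle=0, \tag{3}$$

$$-\nabla f(\tilde x^k)+\rho A^Tp^k-M\Delta^k\in\mathcal N_X(x^{k+1}), \tag{4}$$

*where $\tilde x^k=x^k$ if $f$ is linearized and $\tilde x^k=x^{k+1}$ otherwise.*

**Proof.** Suppose $u^k=a^k-Ae^k$. Step 1 projects $G(x^k)-u^k=-a^k-v^k$ onto $\Omega$. Retaining scenario $i$ adds $s_i^k$ to its block, at cost $\|s_i^k\|^2$. This gives the selection rule and $y^{k+1}=G(x^k)-u^k+p^k$. The last two identities in (3) follow, and Step 3 gives the first for $k+1$. Inclusion (4) is the optimality condition of Step 2.

Finally, $\|e^k\|\le\operatorname{diam}X$, so $v^k$ is bounded. The selection rule gives $\|p^k\|\le\sqrt{1-K/N}\,(\|a^k\|+\|v^k\|)$, so $a^k$ is bounded by (2). □

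From (4), for every $x\in X$,

$$\tfrac12\|x^{k+1}-x\|_M^2-\tfrac12\|x^k-x\|_M^2+\tfrac12\|\Delta^k\|_M^2\le\langle\nabla f(\tilde x^k)-\rho A^Tp^k,\,x-x^{k+1}\rangle. \tag{5}$$

Taking $x=x^k$ gives

$$\|\Delta^k\|\le\sigma\|\nabla f(\tilde x^k)-\rho A^Tp^k\|. \tag{6}$$

Define the *threshold* $\tau^k=\max_i\|p_i^k\|$. Retained scenarios have $\|s_i^k\|\le\tau^k$, and discarded ones have $\|s_i^k\|\ge\tau^k$. Put $R_i(x)=R(x,\xi^i)$ and $\hat R_i^k=R_i(\hat x^k)$. Since $a^k\ge0$,

$$\hat R_i^k\le\|s_i^k\|\le\|a_i^k\|+\sqrt m\,(\hat R_i^k)^+,\qquad s_i^k\ne0\ \Rightarrow\ \hat R_i^k>-\|a_i^k\|. \tag{7}$$

The next estimate is familiar from convex proximal ADMM (He et al. 2002).

**Lemma 2.** *For $x\in X$ and $u\in\Re^{mN}$, let $Q^k=\frac12\|x^k-x\|_M^2+\frac\rho{2\kappa}\|u^k-u\|^2$. Then*

$$Q^{k+1}-Q^k+\tfrac{\rho(1-\kappa)}2\|r^k\|^2\le\langle\nabla f(\tilde x^k)-\rho A^Tu,\,x-x^{k+1}\rangle-\rho\langle p^k-u,\,G(x)-y^{k+1}\rangle .$$

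**Proof.** By (3), the second term of $Q^k$ increases by

$$\rho\langle p^k-u,r^k\rangle-\rho\langle A\Delta^k,r^k\rangle-\rho(1-\tfrac\kappa2)\|r^k\|^2\le\rho\langle p^k-u,r^k\rangle+\tfrac12\|\Delta^k\|_M^2-\tfrac{\rho(1-\kappa)}2\|r^k\|^2 .$$

Add (5) and use $A(x-x^{k+1})=G(x)-y^{k+1}+r^k$. □

## 3. Quality of the Computed Solutions

We make one assumption about the start.

**(A4)** Either (i) $\Phi_N(x^0)\ge1-K/N$, or (ii) there are $x^\circ\in X$ and $\gamma>0$ with $g(x^\circ,\xi)\ge\gamma\mathbf 1$ almost surely.

In case (ii), $x^0$ is arbitrary and $x^\circ$ need not be known. A riskless asset that beats the target return is an example of such a decision.

For $N\ge3$, define

$$\ell=\log N,\qquad h=(\rho N)^{-1/2},\qquad \omega=\Big(h+\frac1{Nh}+\frac\sigma{\kappa h}\Big)^{1/2},\qquad \varepsilon=\kappa+\ell^2\omega .$$

The number $h$ will be the width of the implicit kernel. We measure stationarity for (P) by

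$$\operatorname{Res}(x)=\inf\big\{\|x-\bar x\|+\operatorname{dist}\big(\pi\nabla\Phi(\bar x)-\nabla f(\bar x),\mathcal N_X(\bar x)\big)\big\},$$

where the infimum is over $\bar x\in\mathcal F$ and $\pi\ge0$ with $\pi(\Phi(\bar x)-1+\alpha)=0$. This function is 1-Lipschitz. By (A3), $\pi$ stays bounded along minimizing sequences, so Res vanishes exactly on the set $\mathcal K$ of KKT points of (P).

**Theorem 1.** *Assume (A1)–(A3) and fix $\chi\ge1$. There are constants $\varepsilon_0,c,C>0$, depending only on (P) and $\chi$, with the following property. With probability at least $1-2N^{-2}$, statements (a)–(d) hold for every run of Algorithm 1 that satisfies (A4) and*

$$\varepsilon\le\varepsilon_0,\qquad \lambda_{\max}(M)\le\chi\lambda_{\min}(M),\qquad \alpha-2\varepsilon^2\le K/N\le\alpha. \tag{8}$$

*(a) For all $k\ge2/\sigma$, we have $\Phi_N(x^k)\ge1-K/N-Ch$ and $\Phi(x^k)\ge1-\alpha-C\varepsilon^2$. If $K/N\le\alpha-\varepsilon^2$, these iterates are feasible for both (P) and $(\mathrm P_N)$.*

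*(b) For all $k\ge1$,*

$$\frac1k\sum_{l<k}\operatorname{Res}(x^l)^2\le C\Big(\varepsilon^2+\frac1{\sigma k}\Big).$$

*If $f(\mathcal K)$ has empty interior and $\zeta>0$, then $\limsup_k\operatorname{dist}(x^k,\mathcal K)\le\zeta$ whenever $\varepsilon$ is below a constant that also depends on $\zeta$.*

*(c) If $f$ and $\mathcal F$ are convex, then for $k\ge3/\sigma$,*

$$\min_{k\le l<2k}f(x^l)\le\min\{f^*,f_N^*\}+C\Big(\varepsilon+\frac1{\sigma k}\Big).$$

*(d) If in addition $f-f^*$ is at least a positive multiple of $\operatorname{dist}(\cdot,X^*)^2$ on $\mathcal F$, then for $k\ge3/\sigma$ both $\operatorname{dist}(x^k,X^*)^2$ and $\min_{k\le l<2k}f(x^l)-\min\{f^*,f_N^*\}$ are at most $C(\varepsilon^2+\exp(-c\sigma k))$.*

**Corollary 1.** *Assume (A1)–(A4), and let (P) be convex with quadratic growth as in (d). Fix any $\rho>0$ and take $\kappa=N^{-1/4}$, $H=N^{5/4}I$ and $K=\lfloor N(\alpha-\varepsilon^2)\rfloor$. For large $N$, with probability at least $1-2N^{-2}$, Algorithm 1 finds in $O(N^{5/4}\log N)$ iterations a point that is feasible and $O(N^{-1/2}\log^4N)$-optimal for both (P) and $(\mathrm P_N)$.*

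Three comments precede the proof.

First, $K=\lfloor N\alpha\rfloor$ always satisfies the last condition in (8). If $\mathbb E[T^TT]\succ0$ and $\rho,\kappa,H$ are all fixed, then almost surely $M/N\to\rho\,\mathbb E[T^TT]$ and $\varepsilon\to\kappa$. The theorem therefore covers the untuned method with any sufficiently small fixed $\kappa$.

Second, $\mathcal F$ is convex when $T$ is deterministic and $\eta$ is log-concave, and when $m=1$ and $\xi$ is Gaussian (Prékopa 1995). The problem $(\mathrm P_N)$ on which the method runs is in general nonconvex even then.

Third, no method attains a better exponent than $-1/2$ for (P) in general. Minimizing $x$ subject to $\mathbb P\{x\ge\eta\}\ge1-\alpha$ includes estimating the mean of a normal distribution.

**Conventions.** Below, $c$, $C$ and the constants in $O(\cdot)$ depend only on (P) and $\chi$. Constants $C_\Lambda$ may also depend on a number $\Lambda$ fixed in Lemma 9. We choose $\varepsilon_0$ last, so $C_\Lambda\varepsilon$ is as small as we wish. We repeatedly use

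$$\ell^2\omega\le\varepsilon,\qquad 1/N\le h\le\omega^2,\qquad N^{-1/2}\le\omega^2,\qquad \sigma/\kappa\le\omega^2h. \tag{9}$$

In particular, small $\varepsilon$ forces $N$ to be large.

### 3.1. Scenarios near the boundary

Let $J(x,\xi)$ be the first index attaining $R(x,\xi)$, and let $b(x,\xi)\in\Re^n$ be row $J(x,\xi)$ of $T$. Call $\xi$ a *$t$-corner at $x$* if $R(x,\xi)\le t$ and $-g_j(x,\xi)\ge-t$ for at least two indices $j$. Let $\varphi(x)$ be the derivative of $s\mapsto\tilde\Phi(x,s\mathbf 1)$ at $0$, which is the density of $R(x,\xi)$ at $0$. For a small constant $t_0>0$, put $X'=\{x:\operatorname{dist}(x,X)\le t_0\}$.

The gradient formula in the next lemma is of a known type; see Hong (2009).

**Lemma 3.** *For $x\in X'$, $t\le t_0$ and intervals $I\subset[-t,t]$,*

$$\mathbb P\{R\in I\}=|I|\varphi(x)+O(t^2),\qquad \mathbb P\{t\text{-corner}\}=O(t^2),\qquad \mathbb E[b\,1\{R\in I\}]=|I|\nabla\Phi(x)+O(t^2).$$

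*There is $c_0>0$ such that $\varphi\ge c_0$ on $Z=\{x\in X':|\Phi(x)-1+\alpha|\le c_0\}$, and each $x\in Z\cap X$ has some $x'\in X$ with $\nabla\Phi(x)^T(x'-x)\ge c_0$. Moreover,*

$$\operatorname{dist}(x,\mathcal F)\le C(1-\alpha-\Phi(x))^+\qquad(x\in X). \tag{10}$$

**Proof.** The first estimate is Taylor's formula. For $j\neq j'$, the probability of $\{g\ge-t\mathbf 1,\ g_j<2t,\ g_{j'}<2t\}$ is a mixed second difference of $\tilde\Phi(x,\cdot)$ with increments $3t$. This gives the second estimate.

The same bound holds after a shift by $s\mathbf 1$ with $|s|\le t_0$. Cover $[-t_0,t_0]$ by $O(1/t)$ intervals of length $t$ and let $t\to0$. It follows that the maximizing index is almost surely unique on $\{|R|\le t_0\}$. Now differentiate

$$\int_I\tilde\Phi(x,s\mathbf 1)\,ds=\mathbb E\,\big|I\cap[R(x,\xi),\infty)\big|$$

in $x$. The integrand on the right is $\|T\|$-Lipschitz in $x$ and almost surely has gradient $b\,1\{R\in I\}$. Dominated convergence gives the third estimate.

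If $\varphi(x)=0$, Hölder's inequality gives $t\|\nabla\Phi(x)\|=O(t^{3/2})$, so $\nabla\Phi(x)=0$. The claims about $Z$ now follow from (A3) and compactness, after decreasing $t_0$. Moving from $x$ toward $x'$ proves (10) when its right side is small. Otherwise (10) holds because $X$ is bounded. □

**Lemma 4.** *With probability at least $1-2N^{-2}$, we have $\max_i\|T_i\|\le B:=C\ell$ and $|\Phi_N-\Phi|\le C\sqrt{\ell/N}$, and the following hold for all $t\in[h,t_0]$ and all intervals $I\subset[-t,t]$. For $x,x'\in X'$ with $\|x-x'\|\le t$,*

$$\tfrac1N\#\{i:R_i(x)\in I\}=|I|\varphi(x)+O(t^2+\ell\omega t),\qquad \tfrac1N\#\{t\text{-corners at }x\}=O(t^2+\ell\omega t), \tag{11}$$

$$\Phi_N(x')-\Phi_N(x)=\nabla\Phi(x)^T(x'-x)+O(t^2+\ell\omega t). \tag{12}$$

*For $x\in X$,*

$$\frac1N\sum_{R_i(x)\in I}b(x,\xi^i)=|I|\nabla\Phi(x)+O(t^2+\varepsilon t),\qquad \frac1N\sum_{|R_i(x)|\le t}\|T_i\|\le Ct. \tag{13}$$

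*The event does not depend on the parameters of the algorithm.*

**Proof.** By (A2), choose $B=C\ell$ with $\mathbb P\{\|T\|>B\}+\mathbb E(\|T\|-B)^+\le N^{-3}$.

Boolean combinations of at most $2m+2$ half-spaces in the space of $\xi$ form a class of finite VC dimension. Let $\mathbb P_N$ be the empirical measure. By the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1), with probability at least $1-N^{-2}$ every set $S$ in this class satisfies

$$|\mathbb P_N(S)-\mathbb P(S)|\le C\big(\sqrt{\mathbb P(S)\ell/N}+\ell/N\big). \tag{14}$$

If $\mathbb P(S)\le C\ell t$ and $t\ge h$, the right side is at most $C\ell\sqrt{t/N}\le C\ell\omega t$. With Lemma 3 this gives (11).

The events $\{R(x,\xi)\le0\}$ and $\{R(x',\xi)\le0\}$ differ only if $|R(x,\xi)|\le Bt$ or $\|T\|>B$. This has probability at most $C\ell t$. Applying (14) to the two set differences gives (12).

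For (13), write each entry as $T_{jj'}=\int_0^\infty(1\{T_{jj'}>s\}-1\{T_{jj'}<-s\})\,ds$. For $s\le B$, apply (14) to these events intersected with $\{J=j,R\in I\}$ or with $\{|R|\le t\}$. The total deviation is at most $CB\ell\omega t+CN^{-3}\le C\varepsilon t$. Lemma 3 and (A2) supply the expectations. □

From now on we work on this event. Define the excess violation and the distance to sample feasibility by

$$E(x)=1-K/N-\Phi_N(x),\qquad D(x)=\min\{\|x-\bar x\|_{\sigma M}:\bar x\in X,\ E(\bar x)\le0\}.$$

Exactly $K+NE(x)$ scenarios are violated at $x$. By (8), $\|\cdot\|\le\|\cdot\|_{\sigma M}\le\sqrt\chi\,\|\cdot\|$. By (12),

$$|E(\hat x^k)-E(x^k)|\le C(h+\|e^k\|)\qquad\text{if }\|e^k\|\le t_0. \tag{15}$$

**Lemma 5.** *If $t_0$ is small enough, there is a constant $C_1$ such that the following hold.*

*(i) For $x\in X$, $E(x)\le C(h+D(x))$. If $E(x)\le c$, then $D(x)\le C(h+E(x)^+)$.*

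*(ii) If $\hat x^k\in X'$ and $C_1(h+E(\hat x^k)^+)\le t\le t_0$, then $\#\{i:\hat R_i^k>t\}\le K-ctN$, and at least $ctN$ scenarios satisfy $\|a_i^k\|\ge\tau^k-\sqrt m\,t$.*

*(iii) If $\hat x^k\in X'$, $h\le t\le t_0$ and $E(\hat x^k)\ge C_1t$, then $\|p^k\|_1\ge tNE(\hat x^k)/2$.*

**Proof.** Note that $x\in X'$ and $|E(x)|\le c_0/2$ imply $x\in Z$.

(i) The first claim follows from (12) and $E\le1$. For the second, let $0<E(x)\le c$ and take $x'$ from Lemma 3. By (12), $E(x+s(x'-x))\le E(x)-c_0s/2$ for all small $s\ge h$. Choose $s=h+2E(x)/c_0$.

(ii) We have $\#\{\hat R_i^k>t\}=K+NE(\hat x^k)-\#\{0<\hat R_i^k\le t\}$. If $\hat x^k\in Z$, the last count is at least $c_0tN/2$ by (11). Otherwise $E(\hat x^k)<-c_0/2$. Either way the first claim follows. Hence at least $ctN$ discarded scenarios have $\hat R_i^k\le t$, and (7) gives the second claim.

(iii) At least $NE(\hat x^k)$ retained scenarios are violated at $\hat x^k$. By (11), at most $CtN$ of them have $\hat R_i^k\le t$. The others have $\|p_i^k\|>t$. □

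### 3.2. The multipliers form a kernel

We first find an iteration at which all relevant quantities have the scale $h$.

**Lemma 6.** *There are a constant $C_0$ and an index $k_0\le1/\sigma$ such that*

$$D(x^{k_0})\le C_0h,\quad \|e^{k_0}\|\le C_0\ell\sigma,\quad \max_i\|a_i^{k_0}\|\le C_0h,\quad \|a^{k_0}\|^2\le C_0h^3N .$$

**Proof.** Under (A4)(i), take $k_0=0$.

Under (A4)(ii), Lemma 2 with $(x,u)=(x^\circ,0)$ and (3) give $\rho\gamma\|p^k\|_1\le Q^k-Q^{k+1}+C$, where $Q^0\le C/\sigma$. Let "av" denote the average over $0\le k\le1/\sigma$. Then $\operatorname{av}\|p^k\|_1\le C/\rho=Ch^2N$. By (2) and (6),

$$\operatorname{av}\|a^k\|_1\le Ch^2N,\qquad \operatorname{av}\|e^k\|\le C\ell\sigma,\qquad \operatorname{av}\max_i\|a_i^k\|\le\operatorname{av}\tau^k .$$

Put $\theta^k=h+\|e^k\|+(\|a^k\|_1+\|p^k\|_1)/(hN)$, so that $\operatorname{av}\theta^k\le Ch$. We claim that

$$E(x^k)^++\tau^k\le C\theta^k .$$

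Suppose first that $\theta^k$ is below a small constant, so that $\hat x^k\in X'$. Lemma 5(iii) with $t=h$ gives $E(\hat x^k)\le C\theta^k$, and (15) bounds $E(x^k)$. Lemma 5(ii) with $t=C\theta^k\ge h$ gives $\tau^k\le\sqrt m\,t+\|a^k\|_1/(chN)\le C\theta^k$.

Suppose next that $\theta^k\ge c$. Then $E(x^k)\le1\le C\theta^k$. The points $\hat x^k$ lie in a fixed bounded set. By tightness of $\xi$ and (14), there is a constant $t^*$ with $\#\{\hat R_i^k>t^*\}\le K/2$. Thus (7) gives $\tau^k\le\sqrt m\,t^*+2\|a^k\|_1/K\le C\theta^k$. This proves the claim.

Consequently, the average of $\theta^k/h+\|e^k\|/(\ell\sigma)+\max_i\|a_i^k\|/h$ is at most $C$. Let $k_0$ minimize this sum. The conclusion follows from Lemma 5(i) and $\|a\|^2\le\|a\|_1\max_i\|a_i\|$. □

Let $\Gamma\ge\max\{1,2C_0\}$ and $\Lambda=C_2\Gamma$. Call an iteration $k$ *regular* if

$$D(x^k)\le2\Gamma h,\quad \|e^k\|\le\Lambda^3\ell\sigma,\quad \max_i\|a_i^k\|\le\Lambda h,\quad \|a^k\|^2\le C_3\Gamma^3h^3N. \tag{16}$$

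The constants $C_2,C_3\ge1$ are chosen in the next lemma, independently of $\Gamma$. Iteration $k_0$ is regular.

**Lemma 7.** *If $k$ is regular, then $\tau^k\le\Lambda h$, $\rho\|A^Tp^k\|\le C\Lambda\tau^k/h$ and $\|\Delta^k\|\le C\Lambda^2\sigma$. Moreover, the last three inequalities in (16) hold for $k+1$.*

**Proof.** We omit the index $k$. By (9), $B\|e\|\le h$. By Lemma 5(i) and (15), $E(\hat x)\le C\Gamma h$. Lemma 5(ii) therefore provides $t=C\Gamma h$ with $\#\{\hat R_i>t\}\le K-3NE(\hat x)^+$. Put $t'=2\sqrt m\,t$.

*Case $\tau\ge t'$.* The selection rule gives $\|p\|^2=\sum_i\min\{\|s_i\|,\tau\}^2-K\tau^2$. For $d\ge0$, the function $w\mapsto w^2-((w-d)^+)^2$ is nondecreasing on $[0,\infty)$. Hence (7) gives

$$\min\{\|s_i\|,\tau\}^2-\|a_i\|^2\le\tau^2-\big((\tau-\sqrt m\,\hat R_i^+)^+\big)^2 .$$

(The same expression occurs in the quadratic envelope of Larsson and Olsson 2016.) The right side is $0$ if $\hat R_i\le0$, at most $3\tau^2/4$ if $\hat R_i\le t$, and always at most $\tau^2$. Therefore

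$$\|p\|^2-\|a\|^2\le\tau^2\big[\tfrac34\#\{\hat R_i>0\}+\tfrac14\#\{\hat R_i>t\}-K\big]\le0 .$$

*Case $\tau<t'$.* By (7), $p_i\ne0$ implies $|\hat R_i|\le2t'$ or $\|a_i\|>2t'$. Thus (11) gives $\|p\|^2\le Ct'^3N+\|a\|^2/4$.

For large $C_3$, both cases give $\|p\|^2\le C_3\Gamma^3h^3N$.

Suppose now that $\tau>\Lambda h$. Lemma 5(ii), applied with $\Lambda h/(2\sqrt m)$ in place of $t$, gives $\|a\|^2\ge c\Lambda^3h^3N$. For large $C_2$ this contradicts (16). So $\tau\le\Lambda h$.

By (7), $p_i\ne0$ then implies $|R_i(x)|\le2\Lambda h$. The bound on $\rho\|A^Tp\|$ follows from (13) and $\rho N=h^{-2}$, and (6) gives the bound on $\Delta$. For large $C_2$ we also have $\|\Delta\|\le\Lambda^3\ell\sigma$. Since the updates (2) are convex combinations, the last assertion follows. □

Set

$$\beta=C_\beta\,\ell\omega h,\qquad L=\Big\lceil\frac{6\ell\Lambda h}{\kappa\beta}\Big\rceil,\qquad q^k=\rho A^Ta^k,$$

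where $C_\beta\ge1$ depends on $\Lambda$. We may assume $\Lambda hN^{-2}\le\beta\le h/4$. By (9),

$$\ell\sigma(L+\ell)\le C_\Lambda\ell^2\omega^2h^2/\beta=C_\Lambda\beta/C_\beta^2 .$$

For large $C_\beta$, Lemma 7 therefore has two consequences. During $L$ consecutive regular iterations, $x^k$ travels at most $\beta$ in the norm $\|\cdot\|_{\sigma M}$. Also, if $k-L,\dots,k$ are regular, then

$$|v_{ij}^l+g_j(x^k,\xi^i)|\le\beta\qquad\text{for all }i,j\text{ and }k-L\le l\le k. \tag{17}$$

The next lemma is the main step. Its kernel estimate uses nothing about the thresholds except their upper bound, so they may oscillate arbitrarily.

**Lemma 8.** *If iterations $k-L,\dots,k$ are regular, there is $\pi^k\in[0,6\Lambda^2]$ such that*

$$\|q^k-\pi^k\nabla\Phi(x^k)\|\le C_\Lambda\varepsilon,\qquad \big|\rho\|a^k\|_1-\pi^k\varphi(x^k)\big|\le C_\Lambda\varepsilon. \tag{18}$$

*If also $E(x^k)\le-C_\Lambda h$, then $\|q^k\|\le\varepsilon$.*

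**Proof.** Write $t=\Lambda h$, $R_i=R_i(x^k)$ and $J_i=J(x^k,\xi^i)$. The index $l$ ranges over $k-L,\dots,k-1$.

*Step 1: negligible entries.* If $-g_j(x^k,\xi^i)\le-2\beta$, then (17) and $a_{ij}^l\le t$ give

$$a_{ij}^{l+1}\le(1-\kappa)a_{ij}^l+\kappa(a_{ij}^l-\beta)^+\le(1-\kappa\beta/t)a_{ij}^l .$$

If $R_i>2t$, then $\|s_i^l\|>t\ge\tau^l$, so scenario $i$ is always discarded. In both cases $a_{ij}^k\le tN^{-6}$.

Call $i$ *exceptional* if $|R_i|\le2\beta$ or $\xi^i$ is a $2t$-corner at $x^k$. By (11), at most $C_\Lambda\beta N$ scenarios are exceptional. Likewise, any subinterval of $[-2t,2t]$ of length at most $2\beta$ contains at most $C_\Lambda\beta N$ of the $R_i$.

Call $i$ *simple* if it is not exceptional and $2\beta<R_i\le2t$. For such $i$, (17) gives $s_{ij}^l=0$ for $j\ne J_i$. Let $\mathsf a_i^l$ and $\mathsf v_i^l$ be the entries of $a_i^l$ and $v_i^l$ in position $J_i$. Then $\mathsf v_i^l\ge\beta$, $\|s_i^l\|=\mathsf a_i^l+\mathsf v_i^l$, and

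$$\mathsf a_i^{l+1}=\begin{cases}\mathsf a_i^l+\kappa\mathsf v_i^l&\text{if $i$ is retained,}\\(1-\kappa)\mathsf a_i^l&\text{if $i$ is discarded.}\end{cases}$$

Each step changes $\mathsf a_i^l$ by at most $\kappa t$, because a retained scenario has $\mathsf v_i^l\le\tau^l\le t$.

*Step 2: simple scenarios are discarded often.* Let $n_i=\sum_lz_i^l$. Since $0\le\mathsf a_i^l\le t$, we have $(L-n_i)\kappa\beta-n_i\kappa t\le t$. Hence

$$\kappa n_i\ge\frac{L\kappa\beta-t}{t+\beta}\ge2\ell .$$

*Step 3: comparison of two scenarios.* Let $i,i'$ be simple with $R_i+2\beta\le R_{i'}$. Put $d=R_{i'}-R_i+2\beta$ and $\delta^l=\mathsf a_i^l-\mathsf a_{i'}^l-d$. By (17), $0\le\mathsf v_{i'}^l-\mathsf v_i^l\le d$. There are three cases.

- If $\delta^l\le0$, then $\delta^{l+1}\le2\kappa t$.
- If $\delta^l>0$ and $i$ is retained, then $\|s_{i'}^l\|<\|s_i^l\|$. So $i'$ is also retained, and $\delta^{l+1}\le\delta^l$.
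- If $\delta^l>0$ and $i$ is discarded, then $\mathsf a_{i'}^{l+1}\ge(1-\kappa)\mathsf a_{i'}^l$ gives $\delta^{l+1}\le(1-\kappa)\delta^l$.

In all cases $(\delta^{l+1}-2\kappa t)^+\le(1-\kappa z_i^l)(\delta^l-2\kappa t)^+$. Since $\delta^{k-L}\le t$, Step 2 yields $\delta^k\le2\kappa t+tN^{-2}$. Thus

$$\mathsf a_i^k+R_i\le\mathsf a_{i'}^k+R_{i'}+2\kappa t+3\beta. \tag{19}$$

*Step 4: the kernel.* Define

$$\Psi(w)=\max\{\mathsf a_i^k+R_i:i\text{ simple},\ R_i\le w\},\qquad U(w)=(\Psi(w)-w)^+\,1\{0<w\le2t\},$$

with $\max\emptyset=0$. The function $\Psi$ is nondecreasing with values in $[0,3t]$. For simple $i$, (19) gives

$$0\le U(R_i)-\mathsf a_i^k\le\Psi(R_i)-\Psi(R_i-2\beta)+2\kappa t+3\beta .$$

Moreover,

$$\sum_{i\text{ simple}}[\Psi(R_i)-\Psi(R_i-2\beta)]=\int\#\{i\text{ simple}:w\le R_i<w+2\beta\}\,d\Psi(w)\le C_\Lambda t\beta N .$$

Let $\tilde a_i\in\Re^m$ have entry $U(R_i)$ in position $J_i$ and zeros elsewhere. Combining these bounds with Step 1, (11) and (13), we get

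$$\sum_i(1+\|T_i\|)\|a_i^k-\tilde a_i\|_1\le2\kappa t\sum_{|R_i|\le2t}(1+\|T_i\|)+C_\Lambda\ell t\beta N\le C_\Lambda\varepsilon h^2N. \tag{20}$$

On $(0,2t]$ we have $U(w)=\max\{\Psi(w),w\}-w$. Both terms are nondecreasing with values in $[0,3t]$. Each is therefore an integral, over levels in $[0,3t]$, of indicators of intervals. Integrating (11) and (13) gives

$$\frac1N\sum_iU(R_i)\begin{pmatrix}b(x^k,\xi^i)\\1\end{pmatrix}=\Big(\int U\Big)\begin{pmatrix}\nabla\Phi(x^k)\\\varphi(x^k)\end{pmatrix}$$

up to an error of at most $C_\Lambda\varepsilon h^2$. With (20) and $\rho N=h^{-2}$, this proves (18) for $\pi^k=h^{-2}\int U$.

*Step 5: a slack constraint.* By (17), $s_i^l\ne0$ implies $R_i>-2t$. At most $K+NE(x^k)+CtN$ scenarios satisfy this. If $E(x^k)\le-C_\Lambda h$, this number is at most $K$, so $p^l=0$ for all $l$. Then $\|q^k\|\le\rho NBtN^{-6}\le\varepsilon$. □

### 3.3. Feasibility and descent

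Step 2 of the algorithm is driven by $\rho A^Tp^k=q^k+(q^{k+1}-q^k)/\kappa$. Lemma 8 does not make the last term small, but that term telescopes. In the manner of perturbed Lyapunov functions (Kushner and Yin 2003), define

$$W^k(x)=\tfrac12\|x^k-x\|_{\sigma M}^2+\frac\sigma\kappa\langle q^k,x-x^k\rangle .$$

Multiplying (5) by $\sigma$ gives

$$W^{k+1}(x)-W^k(x)\le\sigma\langle\nabla f(\tilde x^k)-q^k,x-x^{k+1}\rangle-\frac\sigma\kappa\langle q^k,\Delta^k\rangle .$$

If $k-L,\dots,k$ are regular, Lemmas 7 and 8 give $\|q^k\|,\|q^{k+1}\|\le C_\Lambda$. Hence

$$W^{k+1}(x)-W^k(x)\le\sigma\big[\langle\nabla f(x^k)-q^k,x-x^k\rangle+C_\Lambda\sigma/\kappa\big]\qquad(x\in X). \tag{21}$$

**Lemma 9.** *If $\Gamma$ is a sufficiently large constant, every iteration $k\ge k_0$ is regular.*

**Proof.** Otherwise let $k''$ be the first irregular iteration after $k_0$. By Lemma 7, $D(x^{k''})>2\Gamma h$. Let $k'<k''$ be the last index with $D(x^{k'})\le\Gamma h$.

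We have $D(x^{k_0})\le\Gamma h/2$, and the iterates travel at most $\beta\le h/4$ in $L$ regular steps. Hence $k'\ge k_0+L$, and $D(x^l)\ge\Gamma h/2$ for $k'-L\le l<k''$. For these $l$ and large $\Gamma$, Lemma 5(i) and (15) give $E(x^l),E(\hat x^l)\ge c\Gamma h$. Lemma 5(iii) then gives $\|p^l\|_1\ge c\Gamma^2h^2N$. Since $p^l\ge0$ and $(1-\kappa)^L\le1/2$, (2) gives $\rho\|a^k\|_1\ge c\Gamma^2$ for $k'\le k<k''$. By (18),

$$\pi^k\ge c\Gamma^2\qquad(k'\le k<k'').$$

Let $\bar x$ attain $D(x^{k'})$. We show by induction that $\|x^k-\bar x\|_{\sigma M}\le2\Gamma h$ for $k'\le k\le k''$. At $k=k''$ this is a contradiction.

Suppose the bound holds from $k'$ up to some $k<k''$. For each $l$ in this range, (12) gives

$$\nabla\Phi(x^l)^T(\bar x-x^l)\ge E(x^l)-C_\Lambda\varepsilon h\ge c\Gamma h .$$

By (18) and (9), the bracket in (21) at iteration $l$ and $x=\bar x$ is at most $(C\Gamma-c\Gamma^3+C_\Lambda\varepsilon)h$. This is negative if $\Gamma$ is large and then $\varepsilon_0$ is small. So $W^{k+1}(\bar x)\le W^{k'}(\bar x)$. Since $\|x^{k+1}-\bar x\|\le3\Gamma h$,

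$$\|x^{k+1}-\bar x\|_{\sigma M}^2\le\Gamma^2h^2+C_\Lambda(\sigma/\kappa)h\le4\Gamma^2h^2 .$$

This completes the induction. □

**Proof of Theorem 1.** Fix $\Gamma$ as in Lemma 9, so that $C_\Lambda$ becomes $C$. Put $k_1=k_0+L\le2/\sigma$ and let $k\ge k_1$.

*(a)* Regularity and Lemma 5(i) give $E(x^k)\le Ch$. The other claims follow from $|\Phi_N-\Phi|\le C\sqrt{\ell/N}$ and $h+\sqrt{\ell/N}\le2\varepsilon^2/\ell^3$, since $\ell$ is large. By (10), we also have $\operatorname{dist}(x^k,\mathcal F)\le C\varepsilon^2$ and $f_N^*\ge f^*-C\varepsilon^2$. It therefore suffices to prove (c) and (d) for $f^*$.

*(b)* When $E(x^k)\le-Ch$, replace $\pi^k$ by $0$. By Lemma 8, the first bound in (18) remains valid. Now $\pi^k(\Phi(x^k)-1+\alpha)\le C\varepsilon^2$ for all $k\ge k_1$. For $x\in\mathcal F$, Taylor's formula gives

$$-\langle q^k,x-x^k\rangle\le\pi^k(\Phi(x^k)-\Phi(x))+C\|x-x^k\|^2+C\varepsilon\|x-x^k\|\le C(\|x-x^k\|^2+\varepsilon^2).$$

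Thus (21) becomes

$$W^{k+1}(x)-W^k(x)\le\sigma\big[f(x)-f(x^k)+C_4(\|x-x^k\|^2+\varepsilon^2)\big]\qquad(x\in\mathcal F). \tag{22}$$

We now use a Moreau envelope as the potential, following Davis and Drusvyatskiy (2019). Let $\mu=4C_4$ and $V^k=\min_{x\in\mathcal F}\{f(x)+\mu W^k(x)\}$. Let $\bar x^k$ be a minimizer and put $d_k=\|\bar x^k-x^k\|$. The linear term of $W^k$ is $O(\varepsilon^2)$ on $X$, and $\operatorname{dist}(x^k,\mathcal F)\le C\varepsilon^2$. Hence

$$f(\bar x^k)+2C_4d_k^2-C\varepsilon^2\le V^k\le\min\{f(x^k),\,f(\bar x^k)+Cd_k^2\}+C\varepsilon^2. \tag{23}$$

Apply (22) at $\bar x^k$, and then use both sides of (23):

$$V^{k+1}-V^k\le\mu\sigma\big[V^k-f(x^k)-C_4d_k^2+C\varepsilon^2\big]\le-c\sigma d_k^2+C\sigma\varepsilon^2. \tag{24}$$

By (A3), $\bar x^k$ satisfies the KKT conditions of the problem defining $V^k$. Since $\|\nabla W^k(\bar x^k)\|\le C(d_k+\varepsilon^2)$, we obtain

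$$\operatorname{Res}(x^k)+|V^k-f(x^k)|\le C(d_k+\varepsilon^2). \tag{25}$$

Both $V^k$ and $\operatorname{Res}(x^k)$ are bounded by a constant. Summing (24), and recalling $k_1\le2/\sigma$, proves the first claim of (b).

The second claim follows from a standard level-crossing argument. By compactness, $\operatorname{Res}\ge2\zeta_1>0$ at all points of $X$ at distance at least $\zeta$ from $\mathcal K$. If $x^k$ is such a point, then Res stays above $\zeta_1$ for $c\zeta_1/\sigma$ iterations. For small $\varepsilon$, (24) and (25) show that $V$ falls during this time by at least some $\zeta_2>0$ that does not depend on the run.

Choose finitely many levels outside $f(\mathcal K)$ so that every fall of this size crosses one of them. For each level $w$, the function $|f-w|+\operatorname{Res}$ has a positive minimum on $X$. By (25), $d_k$ is bounded away from zero whenever $V^k$ is in a fixed small neighborhood of $w$. For small $\varepsilon$, (24) then gives $V^{k+1}<V^k$ there. Elsewhere $V$ rises by at most $C\sigma\varepsilon^2$ in one step. So no level is crossed upward, and only finitely many iterates have $\operatorname{dist}(x^k,\mathcal K)\ge\zeta$.

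*(c), (d)* Put $\nu_k=V^k-f^*$, so that $\nu_k\ge-C\varepsilon^2$. Convexity and the optimality of $\bar x^k$ give

$$f(\bar x^k)-f^*\le C(d_k+\varepsilon^2)\operatorname{dist}(\bar x^k,X^*). \tag{26}$$

By (23), $\nu_k\le C(d_k+\varepsilon^2)$. Then (24) gives

$$\nu_{k+1}\le\nu_k-c\sigma(\nu_k^+)^2+C\sigma\varepsilon^2 .$$

As long as $\nu_k$ exceeds a large multiple of $\varepsilon$, its reciprocal grows by at least $c\sigma$ per step. Once it falls below that level, it remains $O(\varepsilon)$. Hence $\nu_k\le C(\varepsilon+1/(\sigma k))$ for $k\ge3/\sigma$.

Under quadratic growth, (26) and (23) give $\nu_k\le C(d_k^2+\varepsilon^2)$. Thus $\nu_{k+1}\le(1-c\sigma)\nu_k+C\sigma\varepsilon^2$, and so $\nu_k\le C(\varepsilon^2+\exp(-c\sigma k))$. The left inequality in (23) gives $\operatorname{dist}(x^k,X^*)^2\le C(\nu_k^++\varepsilon^2)$.

Finally, sum the first inequality in (24) over $k\le l<2k$, where $k\ge3/\sigma$:

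$$\frac1k\sum_{k\le l<2k}f(x^l)-f^*\le\sup_{l\ge k}\nu_l+\frac{\nu_k-\nu_{2k}}{\mu\sigma k}+C\varepsilon^2\le C\Big(\sup_{l\ge k}\nu_l^++\varepsilon^2\Big).$$

The two bounds on $\nu_l$ complete (c) and (d). □

**Proof of Corollary 1.** On the event of Lemma 4, $\rho\|A\|^2\le\rho NB^2\le N^{5/4}$ for large $N$. So we may take $\chi=2$, and $\sigma$ is of order $N^{-5/4}$. All three terms of $\omega^2$ are $O(N^{-1/2})$, which gives $\varepsilon^2=O(N^{-1/2}\ell^4)$. Apply (a) and (d) with $k$ a large multiple of $\ell/\sigma$. □

## 4. Nonconvergence and the Role of the Penalty

### 4.1. The multipliers do not converge

The multipliers are always bounded, by Lemma 1. The other hypothesis of Bai et al. fails in the regime of Theorem 1.

**Theorem 2.** *In the setting of Theorem 1, suppose that no $x\in\mathcal F$ satisfies $-\nabla f(x)\in\mathcal N_X(x)$. If $\varepsilon_0$ is small enough, then on the same event every run satisfying (A4) and (8) has*

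$$\limsup_{k\to\infty}\|\lambda^{k+1}-\lambda^k\|^2\ge c\,\kappa^2\rho h>0 .$$

*In particular, (1) fails.*

For convex $f$, the added hypothesis says only that $\min_Xf<f^*$.

**Proof.** The function $\operatorname{dist}(-\nabla f(x),\mathcal N_X(x))$ is lower semicontinuous on $X$. It is therefore at least some $c_1>0$ on a neighborhood of $\mathcal F$ in $X$. By Theorem 1(a) and (10), this neighborhood contains all late iterates.

Let $\theta\in(0,1)$, and suppose that $\tau^k\le\theta h$ for all large $k$. Lemma 7 gives $\rho\|A^Tp^k\|\le C\theta$. By (5) with $x=x^k$,

$$f(x^{k+1})-f(x^k)\le-\|\Delta^k\|^2/(2\sigma)+C\theta\|\Delta^k\| .$$

Since $f$ is bounded on $X$, we have $\|\Delta^k\|\le C\theta\sigma$ infinitely often. Then (4) gives $c_1\le C(\theta+\sigma)$, which is false for a small constant $\theta$ and small $\varepsilon_0$. Fix such a $\theta$. It follows that $\tau^k>\theta h$ infinitely often.

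Consider such a $k\ge k_1$. More than $K$ scenarios have $s_i^k\ne0$, so (7) and (11) give $E(\hat x^k)\ge-Ch$. Since also $E(\hat x^k)\le Ch$, we have $\hat x^k\in Z$. Put $t=\theta h/(2\sqrt m)$. By (11), applied at scale $h$, at least $chN$ scenarios satisfy $t/2<\hat R_i^k\le t$.

If such a scenario is retained, then $\|p_i^k-a_i^k\|\ge\hat R_i^k>t/2$. If it is discarded, then $\|p_i^k-a_i^k\|=\|a_i^k\|\ge\theta h/2$ by (7). By (3),

$$r_i^k=p_i^k-a_i^k+T_i(e^k-\Delta^k),$$

and the last term has norm at most $C\ell^2\sigma\le C\varepsilon^2h$. Hence $\|r^k\|^2\ge ch^3N=ch/\rho$. The claim follows from $\lambda^{k+1}-\lambda^k=\kappa\rho r^k$. □

### 4.2. A large penalty can trap the method

Suitable choices of $\kappa$ and $H$ give $\varepsilon\to0$ whenever

$$N^{-1}\log^8N\ll\rho\ll N/\log^8N .$$

To see that the upper limit is essentially sharp, let $\eta$ be uniform on $[0,1]^2$ and consider

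$$\min\{x_1+x_2:\ \mathbb P\{x\ge\eta\}\ge0.64,\ x\in[0.5,0.95]^2\}. \tag{27}$$

Here $\Phi(x)=x_1x_2$, and (A1)–(A3) hold. The problem is convex with quadratic growth, and $f^*=8/5$.

**Theorem 3.** *For problem (27), let $K=\lfloor0.36N\rfloor$, $\rho/N\to\infty$, $\kappa\in(0,1)$ and $\sigma\le\kappa h$. With probability tending to one, there is a start satisfying (A4)(i) from which (1) holds and $\sup_k|f(x^k)-29/18|=o(1)$.*

Since $29/18>8/5$, these runs never approach the optimal value.

**Proof.** Among the scenarios with $\eta_{i1}\le0.9$, let $S$ consist of the $N-K$ with the smallest $\eta_{i2}$. Let $x^0$ be the coordinatewise maximum of $\eta_i$ over $S$. Then $x^0\to(9/10,32/45)$ in probability, and with probability tending to one $x^0$ is well defined and satisfies (A4)(i).

Put $\gamma_N=\min_{i\notin S}R_i(x^0)$. It is at least the smaller of two gaps: the distance from $0.9$ to the next larger $\eta_{i1}$, and one spacing of at most $N$ independent uniform variables. So $\mathbb P\{\gamma_N\le s/N\}\le2s+o(1)$ for every $s>0$.

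For $j=1,2$, choose $i_j\in S$ with $\eta_{i_jj}=x_j^0$. Let $u^*$ have entries $1/\rho$ in positions $(i_j,j)$ and zeros elsewhere. Then $\rho A^Tu^*=\nabla f$ and $\langle u^*,G(x^0)\rangle=0$. Whenever the retained set is $S$, (3) gives

$$\langle p^k-u^*,G(x^0)-y^{k+1}\rangle=\langle p^k,G(x^0)\rangle+\langle u^*,y^{k+1}\rangle\ge0 .$$

Lemma 2 with $(x,u)=(x^0,u^*)$ then yields

$$Q^{k+1}+\tfrac{\rho(1-\kappa)}2\|r^k\|^2\le Q^k,\qquad Q^0=1/(\kappa\rho). \tag{28}$$

If $Q^k\le Q^0$, then $\|u^k\|\le3/\rho$ and $\|x^k-x^0\|^2\le2\sigma/(\kappa\rho)\le2h/\rho$. Both norms are therefore $o(1/N)$, uniformly in $k$. Since $s_i^k=(u_i^k-g(x^k,\xi^i))^+$, we have $\|s_i^k\|=o(1/N)$ on $S$ and $\|s_i^k\|\ge\gamma_N-o(1/N)$ off $S$.

On a single event of probability tending to one, these bounds force the retained set to be $S$. By induction, (28) holds for all $k$. Summing it proves (1), and the bound on $\|x^k-x^0\|$ proves the other claim. □

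## 5. Conclusions

Under (A1)–(A4) and the parameter conditions (8), the augmented Lagrangian decomposition method approximately solves the true chance-constrained problem. It finds approximate KKT points in general, and approximate global optima when that problem is convex. The reason is that repeated exchanges between retained and discarded scenarios turn the multipliers into a gradient estimate of width about $(\rho N)^{-1/2}$. When the chance constraint excludes the stationary points of the objective, these exchanges keep the multipliers from converging. A penalty much larger than $N$ can stop the exchanges and leave the method near a suboptimal point.

The analysis has two limits. The constants depend on the dimensions and on the distribution, so the results do not cover instances with $N$ comparable to $n$. Also, a fixed dual step leaves an error of order $\kappa$ in our KKT bound, and we do not know whether this error is real.

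## References

Bai X, Sun J, Zheng X (2021) An augmented Lagrangian decomposition method for chance-constrained optimization problems. *INFORMS Journal on Computing* 33:1056–1069.

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* 9:323–375.

Cui Y, Liu J, Pang JS (2022) Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs. arXiv:2203.00175.

Curtis F, Wächter A, Zavala V (2018) A sequential algorithm for solving nonlinear optimization problems with chance constraints. *SIAM Journal on Optimization* 28:930–958.

Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29:207–239.

He B, Liao LZ, Han D, Yang H (2002) A new inexact alternating directions method for monotone variational inequalities. *Mathematical Programming* 92:103–118.

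Hong LJ (2009) Estimating quantile sensitivities. *Operations Research* 57:118–130.

Hong LJ, Yang Y, Zhang L (2011) Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach. *Operations Research* 59:617–630.

Kannan R, Luedtke J (2021) A stochastic approximation method for approximating the efficient frontier of chance-constrained nonlinear programs. *Mathematical Programming Computation* 13:705–751.

Kushner H, Yin G (2003) *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. (New York: Springer).

Larsson V, Olsson C (2016) Convex low rank approximation. *International Journal of Computer Vision* 120:194–214.

Li G, Pong TK (2015) Global convergence of splitting methods for nonconvex composite optimization. *SIAM Journal on Optimization* 25:2434–2460.

Li Z, Jiang N, Jiang R (2026) Solving chance constrained programs via a penalty based difference of convex approach. arXiv:2603.13129.

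Luedtke J, Ahmed S (2008) A sample approximation approach for optimization with probabilistic constraints. *SIAM Journal on Optimization* 19:674–699.

Luedtke J, Ahmed S, Nemhauser G (2010) An integer programming approach for linear programs with probabilistic constraints. *Mathematical Programming* 122:247–272.

Peña-Ordieres A, Luedtke J, Wächter A (2020) Solving chance-constrained problems via a smooth sample-based nonlinear approximation. *SIAM Journal on Optimization* 30:2221–2250.

Prékopa A (1995) *Stochastic Programming* (Dordrecht: Kluwer).

Sun H, Xu H, Wang Y (2014) Asymptotic analysis of sample average approximation for stochastic optimization problems with joint chance constraints via conditional value at risk and difference of convex functions. *Journal of Optimization Theory and Applications* 161:257–284.

Wang P, Jiang R, Kong Q, Balzano L (2023) A proximal DC algorithm for sample average approximation of chance constrained programming. arXiv:2301.00423.

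Wang Y, Yin W, Zeng J (2019) Global convergence of ADMM in nonconvex nonsmooth optimization. *Journal of Scientific Computing* 78:29–63.

Zhou S, Pan L, Xiu N, Li GY (2022) 0/1 constrained optimization solving sample average approximation for chance constrained programming. arXiv:2210.11889.
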